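# Optimal Anytime Rates for the Last Iterate of Stochastic Gradient Methods in Nonparametric Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the last iterate of a stochastic gradient method can converge when the horizon is unknown, for least squares in a Hilbert space with source exponent $s>0$ and capacity exponent $\alpha>1$. Earlier rates were never faster than $n^{-s/(s+1)}$, whatever the capacity. We prove matching upper and lower bounds for every pair $(\alpha,s)$. The statistical rate $n^{-s\alpha/(s\alpha+1)}$ can be sustained at all steps if and only if $\alpha<2$ and $s\le2$. The upper bounds use momentum with preset coefficients and growing batches, while the lower bounds hold for arbitrary adaptive methods. We also show that no sequence of step-sizes improves the known exponents for plain stochastic gradient descent or removes its saturation, which answers a question of Guo and Shi.

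## 1 Introduction

### 1.1 Framework

This paper concerns the accuracy of the points at which a stochastic algorithm evaluates its gradients. Let $\mathcal H$ be a separable Hilbert space. Let $H$ be a self-adjoint operator on $\mathcal H$, with an orthonormal basis of eigenvectors $(e_i)$ and eigenvalues $\lambda_i\in(0,1]$. Given $\theta^*\in\mathcal H$, the excess risk and the objective are

$$\mathcal E(\theta)=\langle\theta-\theta^*,H(\theta-\theta^*)\rangle,\qquad \Phi=\mathcal E/2 .$$

Neither $H$ nor $\theta^*$ is known. At step $n\ge1$, a *method* chooses $\theta_n$ as a measurable function of its past observations and of an independent seed. It then observes $G_n=g(Z_n,\theta_n)$, where $Z_1,Z_2,\dots$ are i.i.d. and $\mathbb E[g(Z_1,\theta)]=\nabla\Phi(\theta)$. We call $\theta_n$ the last iterate. A method is *linear* if

$$\theta_n=-\sum_{k<n}K_{nk}G_k \tag{1}$$

for deterministic real numbers $K_{nk}$. This covers stochastic gradient descent (SGD) started at $0$, with any preset schedules of step-size, momentum, weight decay and batch size.

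The main example is regression, in particular with kernels. There $Z=(X,Y)$ with $Y=\langle\theta^*,X\rangle+\epsilon$ and $\mathbb E[\epsilon|X]=0$, the operator is $H=\mathbb E[X\otimes X]$, and $g(Z,\theta)=(\langle\theta,X\rangle-Y)X$. When $\lambda_i$ decays like $i^{-\alpha}$ and $\theta^*$ has smoothness $s$ (Assumption 1 below), the minimax rate of estimation is $n^{-s\alpha/(s\alpha+1)}$ [1, 8]. We ask which rate $\mathbb E[\mathcal E(\theta_n)]$ can achieve simultaneously for all $n$. A closely related quantity is the regret $\sum_{k\le n}\mathbb E[\mathcal E(\theta_k)]$, the cost paid by a learner who receives gradients only at the points it uses.

### 1.2 Contributions

We show that the optimal rate $\varepsilon_n$ has the following order, and that the minimax regret has order $n\varepsilon_n$.

| Regime | Order of $\varepsilon_n$ |
|---|---|
| $1<\alpha<2$ | $n^{-\bar s\alpha/(\bar s\alpha+1)}$, with $\bar s=\min(s,2)$ |
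| $\alpha=2$, $s\le2$ | $(n^{-1}\log^2n)^{2s/(2s+1)}$ |
| $\alpha=2$, $s>2$ | $n^{-4/5}\log^{6/5}n$ |
| $\alpha>2$ | $n^{-2\bar s/(2\bar s+1)}$, with $\bar s=\min(s,\,5/2-1/\alpha)$ |

A linear method attains this rate (Theorem 1), and no method improves on it (Theorem 2). For linear methods, the lower bound already holds on regression problems with bounded features (Theorem 3). Plain SGD is polynomially slower for every $(\alpha,s)$ and every choice of step-sizes (Theorem 4). For instance, at $s=1$ the best previous rate was $n^{-1/2}$, whereas the optimal one is $n^{-\alpha/(\alpha+1)}$ for $\alpha<2$ and $n^{-2/3}$ for $\alpha>2$.

### 1.3 Related work

Rates for the last iterate of SGD in reproducing kernel Hilbert spaces go back to [18]. With step-sizes that do not depend on the horizon, Ying and Pontil [24] obtained $n^{-s/(s+1)}\log n$ for $s\le1$, and asked whether information on the capacity leads to better rates. Later, Tarrès and Yao [20] followed a regularization path and obtained $n^{-s/(s+1)}$ for $1\le s\le2$. Guo and Shi [11] brought in a capacity condition and proved, for plain SGD and $s>1$, the rate $n^{-s'/(s'+1)}$ with $s'=\min(s,2-1/\alpha)$. In their notation, $s=2r$ and $1/\alpha=\beta$. Thus the capacity only moves the point at which their rate saturates. In [11, Section 3], they ask whether this saturation is due to the algorithm or to its analysis, and call for a minimax theory specific to online learning. To our knowledge, these are the best known exponents for the last iterate without a horizon.

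The statistical rate is known to be reachable when one of our two requirements is dropped. If an average of the iterates may be returned, it is attained without a horizon for $1-1/\alpha<s\le2-1/\alpha$ [6]; see also [16]. If the horizon is known, a power-decay schedule attains it at the final step for $s>1-1/\alpha$ [14]. Other work shows that an unknown horizon has a price. In finite dimension, SGD must infinitely often query points that are suboptimal by nearly the condition number [10], and a logarithmic loss is unavoidable for preset step-sizes on Lipschitz convex functions [12]. The cumulative cost of the query points was studied in dimension one by Lai and Robbins [13].

Momentum improves power-law exponents in several related settings [7, 22, 25]. Our basic update is the aggregated momentum of [15], with weights adapted to the capacity. The closest analysis is that of Yarotsky [23], who uses long memory to accelerate SGD without label noise, and in whose work the quantity $\min(\alpha,2)$ already appears. We also use growing batches, as in [9], and the regularization path of [20]. For $s>2$ we evaluate gradients between a reliable point and an exploratory one, in the spirit of [4, 5].

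Our lower bound treats the whole trajectory, in each eigendirection, as a triangular linear transform of the noise. It combines Carleman's resolvent inequality [2] with a continuation to complex eigenvalues. Complex-analytic arguments of this kind are classical for gain margins of time-invariant systems [19], and were applied to noiseless optimization in [21]. The reduction from adaptive to linear methods by a rotation follows [3, 17].

## 2 Main results

Fix $\alpha>1$, $s>0$ and $\sigma>0$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on these three numbers. We work under two assumptions.

**Assumption 1.** $\sum_i\lambda_i^{1-s}\langle\theta^*,e_i\rangle^2\le1$.

This is the usual source condition. For $s=1$ it reads $\|\theta^*\|\le1$. For the second assumption, let $\|u\|_*=\|H^{(1-s)/2}u\|$ if $s<1$, and $\|u\|_*=\|u\|$ if $s\ge1$.

**Assumption 2.** There is a positive operator $\Gamma$ such that, for all $\theta\in\mathcal H$ and $\tau\in(0,1]$,

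$$\operatorname{Cov}(g(Z_1,\theta))\preceq(1+\|\theta-\theta^*\|_*^2)\,\Gamma,\qquad \operatorname{Tr}\big(\Gamma(H+\tau)^{-1}\big)\le\sigma^2\tau^{-1/\alpha}.$$

This is a capacity condition, expressed through the effective dimension of the noise. Consider regression with $\lambda_i=O(i^{-\alpha})$ and $\mathbb E[\epsilon^2|X]$ bounded. Then $\operatorname{Tr}(H(H+\tau)^{-1})=O(\tau^{-1/\alpha})$, and

$$\mathbb E\langle u,g(Z,\theta)\rangle^2=\mathbb E\big[(\langle\theta-\theta^*,X\rangle^2+\epsilon^2)\langle u,X\rangle^2\big].$$

Hence Assumption 2 holds, for some $\sigma$ and with $\Gamma$ a multiple of $H$, in each of the following cases:

- $\|X\|$ is bounded and $s\ge1$, which includes the setting of [11];
- the variables $\langle u,X\rangle$ have uniformly bounded kurtosis, and $s>0$ is arbitrary.

Let $\mathcal P$ be the class of problems that satisfy both assumptions. Let $\mathcal L$ be the class of finite-dimensional regression problems that satisfy Assumption 1, in which $\lambda_i\le i^{-\alpha}$ and $\epsilon,X_1/\sqrt{\lambda_1},X_2/\sqrt{\lambda_2},\dots$ are independent uniform signs. By the second case above, $\mathcal L\subseteq\mathcal P$ once $\sigma$ exceeds a constant depending on $\alpha$.

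To define the rate, set $s_0=2-1/\alpha$ and, for $\mu\in(0,1]$,

$$D(\mu)=\begin{cases}\mu^{-1/\alpha}&\text{if }\alpha<2,\\ \mu^{-1/2}\log^2(e/\mu)&\text{if }\alpha=2,\\ \mu^{-1/2}&\text{if }\alpha>2,\end{cases}\qquad\qquad \rho(\mu)=\mu^s+\frac{\mu^{s_0}}{D(\mu)} .$$

Informally, $D(\mu)$ is the regret needed to learn the directions with eigenvalue above $\mu$, and $\rho(\mu)$ is the error left in the others. The function $D$ decreases, $\rho$ increases, and $D/\rho$ decreases continuously from $\infty$ to $1/2$. We may therefore define $\mu_n$ and $\varepsilon_n$ by

$$\varepsilon_n=\rho(\mu_n)=D(\mu_n)/n .$$

Solving this equation gives the table of Section 1.2. Distinguishing the cases $\mu\le\mu_n$ and $\mu>\mu_n$ shows that, for $C\ge1$,

$$n\le C\,D(\mu)/\rho(\mu)\quad\Longrightarrow\quad\rho(\mu)\le C\varepsilon_n. \tag{2}$$

Our methods are built from epochs. For integers $0\le j\le J$, let

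$$q_j=2^{j(1/\alpha-1/2)},\qquad Q_J=\sum_{j=0}^Jq_j,\qquad p_j=\frac{q_j}{2Q_J}+\frac12\mathbf 1_{j=J},\qquad\beta_j=1-2^{-j}.$$

Put $D_J=2^JQ_J^2$, and note that $D_J\asymp D(4^{-J})$. An *epoch of level $J$*, with weight decay $\omega\in[0,1]$, starts from a point $x_0$ and from $v_{j,-1}=0$. It performs $N_J=A2^J$ updates, where $A$ is a fixed integer:

$$v_{j,m}=\beta_jv_{j,m-1}+\widehat G_m+\omega x_m\quad(0\le j\le J),\qquad x_{m+1}=x_m-\frac18\sum_{j=0}^Jp_jv_{j,m}. \tag{3}$$

Here $\widehat G_m$ is an estimate of $\nabla\Phi(x_m)$ that is unbiased given the past. The output is $x_{N_J}$. To describe the effect of an epoch, write $\Gamma_i=\langle e_i,\Gamma e_i\rangle$, $\kappa_i=\lambda_i+\omega$ and $\theta^\omega=(H+\omega)^{-1}H\theta^*$, and let

$$\delta_{m,i}=\mathbb E\langle x_m-\theta^\omega,e_i\rangle^2,\qquad\Delta_m=\sum_{i:\,\kappa_i\ge4^{-J}}\kappa_i\delta_{m,i}.$$

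**Proposition 1.** *There is an absolute choice of $A$ for which the following holds under Assumption 2. Let $m\le N_J$, and suppose that $\mathbb E\langle\widehat G_l-\nabla\Phi(x_l),e_i\rangle^2\le\gamma\Gamma_i$ for all $i$ and all $l<m$.*

*(i) We have $\Delta_m\le2\Delta_0+C\gamma Q_J^2$. If $m=N_J$, the factor $2$ can be replaced by $1/128$.*

*(ii) If $\kappa_i<4^{-J}$, then $\delta_{m,i}\le(1+4^{-J}/8)\,\delta_{0,i}+A8^J\gamma\Gamma_i$.*

The proof is in the appendix. The proposition controls every iterate of the epoch, which is what our first theorem requires.

**Theorem 1.** *There is a linear method, depending only on $(\alpha,s,\sigma)$, such that for every problem in $\mathcal P$,*

$$\mathbb E[\mathcal E(\theta_n)]\le C\varepsilon_n,\qquad\forall n\ge1 .$$

*Up to step $n$, it stores $O(\log n)$ vectors.*

*Proof.* We treat $s\le2$ here and $s>2$ in Appendix B.2. Start from $0$ and run epochs of levels $J=0,1,2,\dots$, each from the output of the previous one. At level $J$, use the weight decay $\omega_J=4^{-J}$, and let $\widehat G_m$ be the mean of

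$$B_J=\lceil BQ_J^2\,\omega_J^{-s}\rceil$$

gradients evaluated at $x_m$. The constant $B\ge1$ is chosen below. Thus the sequence $(\theta_n)$ lists the points $x_m$, each repeated $B_J$ times.

Let $\|u\|_J^2=\langle u,(H+\omega_J)u\rangle$ and $\theta_i^*=\langle\theta^*,e_i\rangle$. Since all $\kappa_i\ge4^{-J}$, we have $\Delta_m=\mathbb E\|x_m-\theta^{\omega_J}\|_J^2$. A computation in the eigenbasis, together with Assumption 1 and $s\le2$, gives

$$\|\theta^{\omega_{J+1}}-\theta^{\omega_J}\|_{J+1}^2\le\sum_i\frac{\omega_J^2\lambda_i\theta_i^{*2}}{(\lambda_i+\omega_J)^2}=\mathcal E(\theta^{\omega_J})\le\omega_J^s. \tag{4}$$

We show by induction along the run that, at level $J$,

$$\Delta_0\le128\,\omega_J^s\qquad\text{and}\qquad\Delta_m\le257\,\omega_J^s. \tag{5}$$

At the start, $\Delta_0=\|\theta^{\omega_0}\|_0^2\le1$. Suppose that (5) holds for $x_0,\dots,x_{m-1}$ at level $J$. We have $\|u\|_*^2\le\omega_J^{-s}\|u\|_J^2$ and $\|\theta^{\omega_J}-\theta^*\|_*\le\|\theta^*\|_*\le1$, so $\mathbb E\|x_l-\theta^*\|_*^2\le516$ for $l<m$. By Assumption 2, Proposition 1 applies with $\gamma=517/B_J$. Choose $B$ so that its term $C\gamma Q_J^2$ is at most $\omega_J^s$. This proves the bound on $\Delta_m$, and gives $\Delta_{N_J}\le2\omega_J^s$. By (4) and $\|\cdot\|_{J+1}\le\|\cdot\|_J$, the next epoch starts with $\Delta_0\le6\omega_J^s\le96\,\omega_{J+1}^s$. The induction is complete.

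If step $n$ belongs to level $J$, then (4) and (5) give $\mathbb E[\mathcal E(\theta_n)]\le516\,\omega_J^s\le516\,\rho(\omega_J)$. Since $D(\mu)\ge\mu^{-1/\alpha}$ and $s\le2$, we also have $\rho(\mu)\le2\mu^s$. Hence

$$n\le\sum_{J'\le J}N_{J'}B_{J'}\le CD_J\,\omega_J^{-s}\le C\,D(\omega_J)/\rho(\omega_J),$$

and (2) gives the rate. Level $J$ uses $J+1$ buffers and $J=O(\log n)$. ∎

We now state the matching lower bound.

**Theorem 2.** *For every $n\ge1$ there is a dimension $d$ with the following property. For every method on $\mathbb R^d$, some problem in $\mathcal P$ with additive Gaussian noise satisfies*

$$\sum_{k=1}^n\mathbb E[\mathcal E(\theta_k)]\ge c\,n\varepsilon_n .$$

**Remark 1.** The method may be nonlinear and randomized, and it may know $n$. The bound concerns the points where gradients are evaluated. It places no restriction on a separate output such as an average, so it does not conflict with [6, 16].

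The proof uses the following quantities. Let $K$ be a real, strictly lower triangular $n\times n$ matrix, and let $\mathbf 1=(1,\dots,1)^\top$. For $z\in\mathbb C$ and $\lambda>0$, set

$$S_z=(I+zK)^{-1},\qquad T_\lambda=I-S_\lambda=\lambda S_\lambda K,\qquad b(\lambda)=\|S_\lambda\mathbf 1\|^2,\qquad V(\lambda)=\|T_\lambda\|_F^2,$$

where $\|\cdot\|_F$ is the Frobenius norm. For the method (1), $b(\lambda)$ and $V(\lambda)$ measure the bias and the variance accumulated along the trajectory in a direction with eigenvalue $\lambda$. The next result shows that they cannot both be small.

**Proposition 2.** *For every $n\ge1$ there are finitely supported measures $\pi$ and $\nu$ on $(0,1]$ such that $\pi$ is a probability,*

$$\int\frac{\lambda}{\lambda+\tau}\,\mathrm d\nu(\lambda)\le\frac14\tau^{-1/\alpha},\qquad\forall\tau\in(0,1], \tag{6}$$

*and, for every $K$ as above,*

$$\mathcal R(K):=\int\lambda^sb(\lambda)\,\mathrm d\pi(\lambda)+\int V(\lambda)\,\mathrm d\nu(\lambda)\ge c\,n\varepsilon_n .$$

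*Proof.* Let $\mu=\mu_n$ and $D=D(\mu)=n\varepsilon_n\ge1$. Take the random variables $\Psi\in\mathbb C$ and $\Lambda\in[\mu/3,1]$ of Lemma 4, and put $W=|\Psi/\Lambda-1|^2$. Define

$$\pi(\{\lambda\})=\tfrac12\mathbf 1_{\lambda=1}+\tfrac12P(\Lambda=\lambda),\qquad\nu(\{\lambda\})=c_1\,\mathbb E\big[(DW+\Lambda^{-1/\alpha})\mathbf 1_{\Lambda=\lambda}\big].$$

By Lemma 4(ii) and the inequality $\lambda/(\lambda+\tau)\le(\lambda/\tau)^{1/\alpha}$, condition (6) holds for a small constant $c_1>0$.

The matrices $S_z$ and $T_\lambda$ commute and satisfy

$$S_\lambda=\big(I+(z/\lambda-1)T_\lambda\big)S_z. \tag{7}$$

Since $T_\lambda$ is strictly lower triangular, Lemma 3 yields

$$\|S_z\mathbf 1\|^2\le b(\lambda)\exp\big(1+|z/\lambda-1|^2V(\lambda)\big).$$

As $K$ is nilpotent, $f(z)=n^{-1/2}\mathbf 1^\top S_z\mathbf 1$ is a polynomial. It satisfies $f(0)=\sqrt n$ and $|f(z)|\le\|S_z\mathbf 1\|$. Lemma 4(i) and Jensen's inequality therefore give

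$$\log n\le\mathbb E\log|f(\Psi)|^2\le\log\mathbb E[b(\Lambda)]+1+\mathbb E[WV(\Lambda)]. \tag{8}$$

We may assume that $\mathcal R(K)\le D$, since otherwise there is nothing to prove. Then $\mathbb E[WV(\Lambda)]\le1/c_1$, and (8) gives $\mathbb E[b(\Lambda)]\ge cn$. Because $\Lambda\ge\mu/3$, it follows that

$$\mathcal R(K)\ge c\,n\mu^s .$$

Next, (7) with $z=1$ gives $b(\lambda)\le2b(1)(1+V(\lambda)/\lambda^2)$ for $\lambda\le1$. Moreover, $b(1)\le2\mathcal R(K)$ and

$$\mathbb E[V(\Lambda)/\Lambda^2]\le(\mu/3)^{-s_0}\,\mathbb E[\Lambda^{-1/\alpha}V(\Lambda)]\le C\mu^{-s_0}D .$$

Hence $cn\le\mathbb E[b(\Lambda)]\le C\mathcal R(K)\mu^{-s_0}D$, that is,

$$\mathcal R(K)\ge c\,n\mu^{s_0}/D .$$

Averaging the two lower bounds gives $\mathcal R(K)\ge c\,n\rho(\mu)=c\,n\varepsilon_n$. ∎

Since $\pi$ and $\nu$ do not depend on $K$, the proposition also applies when $K$ is chosen after seeing the data. This allows us to handle adaptive methods.

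*Proof of Theorem 2.* Split $\mathbb R^d$ into blocks of a common dimension $m\ge2n$, one for each $\lambda$ in the support of $\pi+\nu$. On block $\lambda$, let $H_0=\lambda I$ and $\Gamma_0=\gamma_\lambda^2I$, and let all coordinates of $\theta_0^*$ equal $t_\lambda$, where

$$t_\lambda^2=\lambda^{s-1}\pi(\{\lambda\})/m,\qquad\gamma_\lambda^2=\sigma^2\lambda\,\nu(\{\lambda\})/m .$$

For an orthogonal matrix $U$, consider the problem with $H=UH_0U^\top$, $\theta^*=U\theta_0^*$ and

$$g(Z,\theta)=H(\theta-\theta^*)+U\Gamma_0^{1/2}Z,\qquad Z\sim\mathcal N(0,I_d).$$

It belongs to $\mathcal P$, because $\pi$ is a probability and $\nu$ satisfies (6). Draw $U$ from the Haar measure. It suffices to bound the regret averaged over $U$, and by conditioning on the seed we may take the method to be deterministic. Write $\tilde\theta_k=U^\top\theta_k$ and $\tilde G_k=U^\top G_k$. The following lemma is proved in the appendix.

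**Lemma 1.** *On an extension of the probability space, there are vectors $\zeta_1,\dots,\zeta_n$ such that $Z_1,\dots,Z_n,\zeta_1,\dots,\zeta_n$ are i.i.d. $\mathcal N(0,I_d)$ and, almost surely, $\tilde\theta_k\in\operatorname{span}(\tilde G_1,\dots,\tilde G_{k-1},\zeta_1,\dots,\zeta_k)$ for all $k\le n$.*

So for almost every outcome there are $n\times n$ matrices $K$ and $M$, with $K$ strictly lower triangular, such that

$$\tilde\theta_k=-\sum_lK_{kl}\tilde G_l+\sum_lM_{kl}\zeta_l .$$

Fix a coordinate $i$ in block $\lambda$. Let $y^{(i)},Z^{(i)},\zeta^{(i)}\in\mathbb R^n$ collect the $i$-th coordinates of $\tilde\theta_k-\theta_0^*$, $Z_k$ and $\zeta_k$. Then

$$y^{(i)}+t_\lambda\mathbf 1=-K(\lambda y^{(i)}+\gamma_\lambda Z^{(i)})+M\zeta^{(i)} .$$

Solving gives $y^{(i)}=F_\lambda w_i$, where

$$F_\lambda=\big[-t_\lambda S_\lambda\mathbf 1,\ -\gamma_\lambda\lambda^{-1}T_\lambda,\ S_\lambda M\big],\qquad w_i=(1,Z^{(i)},\zeta^{(i)})\in\mathbb R^{2n+1}.$$

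The vectors $w_i$ are i.i.d. with $\mathbb E[w_iw_i^\top]=I$, and their law does not depend on the method. By the law of large numbers, we can fix $m$ so that, with probability at least $1/2$, every block satisfies $\sum_iw_iw_i^\top\succeq(m/2)I$. On this event,

$$\sum_{k\le n}\mathcal E(\theta_k)\ge\frac m2\sum_\lambda\lambda\|F_\lambda\|_F^2\ge\frac12\int\lambda^sb\,\mathrm d\pi+\frac{\sigma^2}2\int V\,\mathrm d\nu\ge c\,n\varepsilon_n,$$

by Proposition 2. Taking expectations completes the proof. ∎

The problems used above have high dimension and additive noise. For linear methods, ordinary regression problems suffice.

**Theorem 3.** *For every linear method and every $n\ge1$,*

$$\sup_{\mathcal L}\ \sum_{k=1}^n\mathbb E[\mathcal E(\theta_k)]\ge c\,n\varepsilon_n .$$

The proof is in the appendix. The table of Section 1.2 shows that $\sum_{k\le n}\varepsilon_k\le Cn\varepsilon_n$ and $n\varepsilon_n\to\infty$. Theorems 1 to 3 therefore have the following consequence.

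**Corollary 1.** *The minimax regret over $\mathcal P$ is of order $n\varepsilon_n$. Every method, defined in all dimensions, satisfies*

$$\limsup_{n\to\infty}\ \varepsilon_n^{-1}\sup_{\mathcal P}\mathbb E[\mathcal E(\theta_n)]\ge c .$$

*In particular, a uniform bound $\mathbb E[\mathcal E(\theta_n)]=O(n^{-s\alpha/(s\alpha+1)})$ is achievable if and only if $\alpha<2$ and $s\le2$. The same statements hold for linear methods over $\mathcal L$.*

Finally, we turn to plain SGD. The proof of the next theorem is also in the appendix.

**Theorem 4.** *Let $\theta_1=0$ and $\theta_{k+1}=\theta_k-\eta_kG_k$, where $(\eta_k)$ is any deterministic real sequence, and let $s'=\min(s,2-1/\alpha)$. There is $c>0$, which may depend on $(\eta_k)$, such that for all large $n$,*

$$\sup_{\mathcal L}\ \sum_{k=1}^n\mathbb E[\mathcal E(\theta_k)]\ge c\,n^{1/(s'+1)} .$$

*Consequently, $\sup_{\mathcal L}\mathbb E[\mathcal E(\theta_n)]$ is not $o(n^{-s'/(s'+1)})$.*

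**Remark 2.** The proof only uses problems with $\operatorname{Tr}(H^{1/\alpha})\le1$, $\|X\|\le1$ and $|Y|\le2$, which satisfy the assumptions of [11] when $s>1$. Both exponents of [11, Theorem 1] are thus optimal in the worst case, and the saturation at $s=2-1/\alpha$ is a property of SGD itself. By Theorems 1 and 2, other methods can postpone it to $s=\max(2,\,5/2-1/\alpha)$, and no further.

## 3 Conclusion

We have found, up to constant factors and for all source and capacity exponents, the best accuracy that a stochastic gradient method can maintain along its whole trajectory. When the spectrum decays more slowly than $i^{-2}$ and $s\le2$, the last iterate can be statistically optimal at every step. Outside this region, it cannot.

The results have two limitations. First, our methods are tuned with $(\alpha,s,\sigma)$, and we do not address adaptation to these parameters. Second, the lower bound for adaptive methods uses a dimension that grows with $n$ and noise spread over many directions. On regression problems we prove it only for linear methods. Some restriction is needed there, since estimators that use the features directly, such as kernel ridge regression, attain the statistical rate for $\alpha\ge2$ and $1\le s\le2$. Extending Theorem 1 to non-quadratic losses remains open.

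## A Intermediate lemmas

**Lemma 2.** *Let $p_0,\dots,p_J>0$ have sum $1$, with $p_J\ge1/2$, and let $0<h\le1/4$. Define real sequences by $r_0=1$, $v_{j,-1}=0$ and*

$$v_{j,m}=\beta_jv_{j,m-1}+hr_m,\qquad u_m=\sum_jp_jv_{j,m},\qquad r_{m+1}=r_m-u_m .$$

*Then, with an absolute constant $C$:*

*(i) $r_m^2\le1+h$ and $|u_m|\le2^{J+1}h$ for all $m\ge0$;*

*(ii) $\sum_mu_m^2\le C2^{-j}/p_j$ for every $j\le J$ such that $4h\le4^{-j}$;*

*(iii) if $8h\ge4^{-J}$, then $r_m^2\le C2^J/m$ for all $m\ge1$.*

*Proof.* Put $a_j=2^{-j}$, $r_{-1}=1$, $u_{-1}=0$, and

$$E_m=hr_mr_{m+1}+\sum_jp_j\frac{1+\beta_j}2v_{j,m}^2,\qquad m\ge-1 .$$

The recursion can be written as

$$hr_m=\frac{1+\beta_j}2(v_{j,m}-v_{j,m-1})+\frac{a_j}2(v_{j,m}+v_{j,m-1}).$$

Multiply by $p_j(v_{j,m}+v_{j,m-1})$, sum over $j$, and use $u_m+u_{m-1}=r_{m-1}-r_{m+1}$. This gives

$$E_{m-1}-E_m=\frac12\sum_jp_ja_j(v_{j,m}+v_{j,m-1})^2 .$$

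So $E_m$ is non-increasing, with $E_{-1}=h$. By Jensen's inequality,

$$E_m\ge hr_{m+1}(r_{m+1}+u_m)+u_m^2/2\ge h(1-h/2)\,r_{m+1}^2. \tag{9}$$

Hence $r_m^2\le1+h$, and then $|v_{j,m}|\le2h/a_j$. This proves (i). Since $E_m\ge0$, we also obtain

$$\sum_jp_ja_j\sum_{m\ge0}(v_{j,m}+v_{j,m-1})^2\le2h. \tag{10}$$

Let $R,U,V_j$ be the generating functions of $(r_m),(u_m),(v_{j,m})$, and let $M(w)=\sum_jp_j/(1-\beta_jw)$. By (i), they are analytic in the open unit disc. The recursion gives

$$R=\frac1{1-w+hwM},\qquad V_j=\frac{hR}{1-\beta_jw},\qquad U=hMR,\qquad wU=1-(1-w)R .$$

On the unit circle, put $t=|1-w|$ and integrate with respect to normalized arc length. The set $\{t\le x\}$ has measure at most $x/2$, so $\int_{t>x}t^{-2}\le C/x$ and $\int_{t>x}t^{-4}\le C/x^3$. From $|1-\beta_jw|^2=a_j^2+\beta_jt^2$ and $t\le2$, we get $t/2\le|1-\beta_jw|\le a_j+t$.

If $t>2\sqrt h$, then $h|M|\le2h/t\le t/2$, and therefore

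$$|R|\le2/t,\qquad|U|\le4h/t^2. \tag{11}$$

If $t\le2\sqrt h$, then $t\le1$ and $|1+w|\ge1$. Parseval's identity for $(1+w)V_j$, together with (10), gives for every $j$

$$\int_{t\le2\sqrt h}|R|^2\le\frac{2(a_j+2\sqrt h)^2}{h\,p_ja_j}. \tag{12}$$

By (11) and (12), the rational function $R$ has no pole on the circle. So Parseval's identity applies to $R$ and $U$ as well.

For (ii), we have $2\sqrt h\le a_j$. Use $|U|\le1+t|R|$ on $\{t\le2\sqrt h\}$ and (11) elsewhere:

$$\sum_mu_m^2\le C\sqrt h+8h\int_{t\le2\sqrt h}|R|^2\le Ca_j/p_j .$$

For (iii), we have $a_J\le\sqrt{8h}$. Then (11), and (12) with $j=J$, give $\sum_mr_m^2\le C2^J$. The identity $(1+\beta_j)v_{j,m}=\beta_j(v_{j,m}+v_{j,m-1})+hr_m$ shows that

$$v_{j,m}^2\le2(v_{j,m}+v_{j,m-1})^2+2h^2r_m^2 .$$

With (10) and $a_j\ge2^{-J}$, this yields $\sum_{m\ge0}E_m\le Ch2^J$. By monotonicity, $E_{m-1}\le Ch2^J/m$, and (9) concludes. ∎

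The next lemma is the triangular case of Carleman's inequality [2]. We include its short proof.

**Lemma 3.** *If $N$ is a complex, strictly lower triangular $n\times n$ matrix, then $\|(I+N)^{-1}\|_{\mathrm{op}}^2\le\exp(1+\|N\|_F^2)$.*

*Proof.* Let $x_1\ge\dots\ge x_n$ be the squared singular values of $I+N$. Their product is $1$ and their sum is $n+\|N\|_F^2$. Since $x\le e^{x-1}$, we get $1/x_n=\prod_{i<n}x_i\le\exp(1+\|N\|_F^2)$. ∎

**Lemma 4.** *For every $\mu\in(0,1]$, there are a bounded complex random variable $\Psi$ and a random variable $\Lambda$ taking finitely many values in $[\mu/3,1]$ such that:*

*(i) $\log|f(0)|\le\mathbb E\log|f(\Psi)|$ for every polynomial $f$;*

*(ii) $\displaystyle\mathbb E\Big[\frac{\Lambda}{\Lambda+\tau}\,|\Psi/\Lambda-1|^2\Big]\le\frac{C\tau^{-1/\alpha}}{D(\mu)}$ for all $\tau\in(0,1]$.*

*Proof.* If $\alpha<2$ or $\mu>1/4$, take $\Psi=0$ and $\Lambda=\mu$. Then (i) is trivial, and (ii) follows from $\mu/(\mu+\tau)\le(\mu/\tau)^{1/\alpha}$.

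Now let $\alpha\ge2$ and $\mu\le1/4$. Set $a=1$ if $\alpha=2$, and $a=0$ otherwise. For $x\in(0,1]$, let

$$\ell(x)=1+\tfrac a4\log(1/x),\qquad\varphi(x)=x\,\ell(x)^2 .$$

We have $x\varphi'(x)/\varphi(x)\in[1/2,1]$, so $\varphi$ is an increasing bijection of $(0,1]$. Define $y$ by $\varphi(y)=\sqrt\mu$. Then $y\le\sqrt\mu\le1/2$, and

$$1/y=\ell(y)^2/\sqrt\mu\ge\ell(\sqrt\mu)^2/\sqrt\mu\ge D(\mu)/64. \tag{13}$$

On the upper half $\Omega$ of the unit disc, define with the principal logarithm

$$L(\zeta)=1+\tfrac a4\log(\mathrm i/\zeta),\qquad\chi(\zeta)=\zeta L(\zeta)^2 .$$

The function $\chi$ is holomorphic on $\Omega$, extends continuously to $\overline\Omega$, and satisfies $\chi(\mathrm iy)^2=-\mu$. Since $\operatorname{Re}L=\ell(|\zeta|)$ and $|\operatorname{Im}L|\le a\pi/8$, we have $|\chi(\zeta)|^2\le2\varphi(|\zeta|)^2\le2$.

Draw $\zeta\in\partial\Omega$ from the harmonic measure of $\Omega$ seen from $\mathrm iy$, and set

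$$\Psi=\frac{\chi(\zeta)^2+\mu}3,\qquad\Lambda_0=\frac{|\chi(\zeta)|^2+\mu}3\in[\mu/3,1].$$

The function $\log|f((\chi^2+\mu)/3)|$ is subharmonic on $\Omega$, upper semicontinuous on $\overline\Omega$, and equal to $\log|f(0)|$ at $\mathrm iy$. This proves (i).

The harmonic measure of the semicircle is the value of $\frac2\pi\arg\frac{1+\zeta}{1-\zeta}$ at $\mathrm iy$, namely $\frac4\pi\arctan y\le2y$. On the diameter, the harmonic measure is dominated by that of the upper half-plane, whose density is $y/(\pi(x^2+y^2))\le y/x^2$.

Let $\vartheta$ be the argument of $\chi(\zeta)^2$. Since $|\chi|^2/3\le\Lambda_0$,

$$F:=\frac{\Lambda_0}{\Lambda_0+\tau}\Big|\frac\Psi{\Lambda_0}-1\Big|^2=\frac{|e^{\mathrm i\vartheta}-1|^2\,(|\chi|^2/3)^2}{\Lambda_0(\Lambda_0+\tau)}\le|e^{\mathrm i\vartheta}-1|^2\min\Big(1,\frac{|\chi|^2}\tau\Big).$$

On the semicircle, $F\le4$. At a point $x$ of the diameter, $|\vartheta|=4|\arg L(x)|\le2a/\ell(|x|)$. Substituting $u=\varphi(x)$, for which $\mathrm dx/x\le2\,\mathrm du/u$, we get

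$$\mathbb E[F]\le8y+16ay\int_0^1\frac{\min(1,\varphi(x)^2/\tau)}{x\,\varphi(x)}\,\mathrm dx\le8y+32ay\int_0^\infty\frac{\min(1,u^2/\tau)}{u^2}\,\mathrm du=8y+\frac{64ay}{\sqrt\tau}.$$

For both values of $a$, this is at most $72\,y\,\tau^{-1/\alpha}$.

Finally, let $\Lambda$ be $\Lambda_0$ rounded up to the grid $\{(1+y)^{-j}:j\ge0\}$. It takes finitely many values in $[\mu/3,1]$. We have $\Lambda\le2\Lambda_0$ and $|\Psi/\Lambda-1|\le|\Psi/\Lambda_0-1|+y$. So the expectation in (ii) is at most $4\mathbb E[F]+2y^2$, and (13) concludes. ∎

## B Proofs

### B.1 Proof of Proposition 1

Fix $i$. Let $y_m=\langle x_m-\theta^\omega,e_i\rangle$ and $\xi_m=\langle\widehat G_m-\nabla\Phi(x_m),e_i\rangle$, so that $\langle\widehat G_m+\omega x_m,e_i\rangle=\kappa_iy_m+\xi_m$. Let $(r_m)$ and $(u_m)$ be the sequences of Lemma 2 with $h=\kappa_i/8\le1/4$. In terms of formal generating functions, (3) reads $(1-w+hwM)\,y=y_0-wM\xi/8$. Hence

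$$y_m=r_my_0-\kappa_i^{-1}\sum_{l<m}u_{m-1-l}\,\xi_l .$$

The $\xi_l$ are martingale differences orthogonal to $y_0$, so

$$\delta_{m,i}\le r_m^2\,\delta_{0,i}+\frac{\gamma\Gamma_i}{\kappa_i^2}\sum_{l<N_J}u_l^2. \tag{14}$$

Statement (ii) follows from (14) and Lemma 2(i).

Now suppose that $\kappa_i\ge4^{-J}$. By Lemma 2, $r_m^2\le2$, and $r_{N_J}^2\le C/A\le1/128$ for a large absolute $A$. Let $j(i)$ be the largest $j\in\{0,\dots,J\}$ such that $\kappa_i/2\le4^{-j}$. Then $\kappa_i\ge4^{-j(i)}/2$, so $\lambda_i+4^{-j(i)}\le3\kappa_i$. Assumption 2 with $\tau=4^{-j}$ gives

$$\sum_{i:\,j(i)=j}\Gamma_i/\kappa_i\le3\sigma^24^{j/\alpha}.$$

Multiply (14) by $\kappa_i$, sum over $i$, and apply Lemma 2(ii) with $j=j(i)$. The noise terms add up to at most

$$C\gamma\sum_{j=0}^J\frac{4^{j/\alpha}2^{-j}}{p_j}=C\gamma\sum_{j=0}^J\frac{q_j^2}{p_j}\le2C\gamma Q_J^2 .$$

This proves (i). ∎

### B.2 Proof of Theorem 1 for $s>2$

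For $s\ge3$, the class $\mathcal P$ shrinks as $s$ grows while the order of $\varepsilon_n$ stays the same. So we may assume that $2<s\le3$. We discard old noise by restarting instead of using weight decay. After a restart the points $x_m$ are inaccurate, so we estimate their gradients from queries near an accurate anchor.

The method runs in phases $k=0,1,2,\dots$, with anchors $a_k$ and $a_0=0$. Phase $k$ starts from $x_0=0$ and runs epochs of levels $J=0,\dots,k$ with $\omega=0$, each from the output of the previous one. Its final output is $a_{k+1}$. Within phase $k$, set

$$\rho_{k,J}=4^{-sJ}+\frac{4^{-s_0J}}{D_k},\qquad t_J=\sqrt{\frac{\rho_{k,k}}{\rho_{k,J}}}\le1,$$

$$w_J=\frac1{(J+1)^2}+2^{(J-k)/2},\qquad B_{k,J}=\Big\lceil\frac{B\,D_kw_J}{2^J\rho_{k,k}}\Big\rceil .$$

At level $J$, let $G'$ be the mean of $B_{k,J}$ gradients evaluated at $a_k+t_J(x_m-a_k)$, and let $G''$ be the mean of $B_{k,J}$ further gradients evaluated at $a_k$. We use

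$$\widehat G_m=t_J^{-1}G'+(1-t_J^{-1})G'' .$$

This estimate is unbiased because $\nabla\Phi$ is affine. The method is linear, and its iterates $\theta_n$ are the two kinds of query points just described.

We show by induction along the run that every $x_m$ at level $J$ of phase $k$ satisfies

$$\sum_i\max(\lambda_i,4^{-J})\,\delta_{m,i}\le771\,\rho_{k,J}, \tag{15}$$

and that each epoch starts with $\Delta_0\le384\rho_{k,J}$. Both hold at the start of a phase, since $\|\theta^*\|\le1\le\rho_{k,0}$.

As $4^J\rho_{k,J}\le2$, (15) implies $\mathbb E\|x_m-\theta^*\|^2\le1542$. Under the induction hypothesis, this bound holds for the anchor and, by convexity, for all earlier query points. By Assumption 2, Proposition 1 then applies at level $J$ with

$$\gamma_J=\frac{2\cdot1543}{t_J^2B_{k,J}}\le\frac CB\,\frac{2^J\rho_{k,J}}{D_kw_J}.$$

Until $B$ is fixed, the constants $C$ do not depend on it. From $D_k\ge2^{k-J}D_J$ and $D_J\ge4^{J/\alpha}$, we get $D_kw_J\ge2^{(k-J)/2}D_J\ge2^{(k-J)/2}4^{J/\alpha}$. Since $s>2$, it follows that

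$$\gamma_JQ_J^2\le\frac CB\rho_{k,J},\qquad\sum_{J\le k}8^J\gamma_J\le\frac C{BD_k}\sum_{J\le k}\Big(4^{(2-s)J}(J+1)^2+2^{(J-k)/2}\Big)\le\frac C{BD_k}. \tag{16}$$

First consider the coordinates with $\lambda_i<\tau:=4^{-J}$. Proposition 1(ii) applies to them at every level up to $J$, and $\prod_{J'\ge0}(1+4^{-J'}/8)\le2$. By (16),

$$\delta_{m,i}\le2\theta_i^{*2}+\frac{C\,\Gamma_i}{BD_k}.$$

Assumptions 1 and 2 give $\sum_{\lambda_i<\tau}\theta_i^{*2}\le\tau^{s-1}$ and $\sum_{\lambda_i<\tau}\Gamma_i\le2\sigma^2\tau^{1-1/\alpha}$. Therefore, for $B$ large enough,

$$\tau\sum_{\lambda_i<\tau}\delta_{m,i}\le2\rho_{k,J}. \tag{17}$$

For the other coordinates, Proposition 1(i) and (16) give, again for $B$ large enough,

$$\Delta_m\le2\Delta_0+\rho_{k,J}\le769\rho_{k,J},\qquad\Delta_{N_J}\le\Delta_0/128+\rho_{k,J}\le4\rho_{k,J}.$$

Together with (17), the first bound proves (15). The second shows that the next epoch of the phase starts with $\Delta_0\le6\rho_{k,J}\le384\rho_{k,J+1}$, because $s\le3$. This completes the induction and fixes $B$.

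By (15), $\mathbb E[\mathcal E(x_m)]\le C\rho_{k,J}$. Since $\rho_{k,k}\asymp\rho(4^{-k})\asymp\rho(4^{-k-1})$, we also have $\mathbb E[\mathcal E(a_k)]\le C\rho_{k,k}$. Every query point of phase $k$ therefore satisfies

$$\mathbb E[\mathcal E(\theta_n)]\le2\,\mathbb E[\mathcal E(a_k)]+2t_J^2\,\mathbb E[\mathcal E(x_m)]\le C\rho_{k,k}.$$

Phase $k$ uses $\sum_J2N_JB_{k,J}\le CD_k/\rho_{k,k}$ gradients, because $\sum_Jw_J\le6$ and $D_k/\rho_{k,k}\ge2^{k-1}$. This ratio at least doubles from one phase to the next. So a step $n$ in phase $k$ satisfies $n\le CD(4^{-k})/\rho(4^{-k})$, and (2) gives the rate. The phase stores $O(k+1)$ vectors and $k=O(\log n)$. ∎

### B.3 Proof of Lemma 1

Let $\zeta_1',\dots,\zeta_n'$ be i.i.d. $\mathcal N(0,I_d)$, independent of everything else, and let $W_0=\{0\}$. Given $W_{k-1}$, choose a unit vector $o_k\perp W_{k-1}$ such that $\theta_k\in W_{k-1}+\mathbb Ro_k$, as a measurable function of $G_1,\dots,G_{k-1}$. Then set $W_k=\operatorname{span}(W_{k-1},o_k,G_k)$. This is possible since $\dim W_{k-1}\le2k-2<d$. Let $\mathcal G_k$ be generated by $Z_1,\dots,Z_n$ and by $(o_l,U^\top o_l,G_l,\tilde G_l,\zeta'_l)_{l\le k}$.

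We claim that, given $\mathcal G_k$, the matrix $U$ is uniform among the orthogonal matrices that agree with the revealed values of $U^\top$ on $W_k$. This holds for $k=0$. By invariance of the Haar measure, the property is preserved when one reveals the image of an already known vector under $U$ or $U^\top$. Step $k$ consists of two such operations. We first reveal $U^\top o_k$, which determines $\tilde\theta_k$ and hence $\tilde G_k=H_0(\tilde\theta_k-\theta_0^*)+\Gamma_0^{1/2}Z_k$. We then reveal $G_k=U\tilde G_k$. The claim follows.

In particular, given $\mathcal G_{k-1}$, the vector $U^\top o_k$ is uniform on the unit sphere of $(U^\top W_{k-1})^\perp$. Let $\Pi_k$ be the orthogonal projection onto $U^\top W_{k-1}$, and define

$$\zeta_k=\Pi_k\zeta_k'+\|(I-\Pi_k)\zeta_k'\|\;U^\top o_k .$$

This vector is $\mathcal G_k$-measurable, and its law given $\mathcal G_{k-1}$ is $\mathcal N(0,I_d)$. This proves the independence statement. Almost surely, $U^\top o_k\in U^\top W_{k-1}+\mathbb R\zeta_k$. By induction, $U^\top W_k\subseteq\operatorname{span}(\tilde G_1,\dots,\tilde G_k,\zeta_1,\dots,\zeta_k)$. Since $\tilde\theta_k\in U^\top W_{k-1}+\mathbb R\,U^\top o_k$, the lemma follows. ∎

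### B.4 Proof of Theorem 3

Let $K$ be the $n\times n$ matrix of the method (1), and consider a problem in $\mathcal L$. Let $y,\xi\in\mathbb R^n$ collect the $i$-th coordinates of $\theta_k-\theta^*$ and of $G_k-\nabla\Phi(\theta_k)$. Then (1) gives

$$y=-\theta_i^*S_{\lambda_i}\mathbf 1-\lambda_i^{-1}T_{\lambda_i}\xi .$$

The entries of $\xi$ are bounded martingale differences. Their variance is at least $\lambda_i$, because the two terms of $g(Z,\theta)=\langle\theta-\theta^*,X\rangle X-\epsilon X$ are uncorrelated. Hence

$$\sum_{k\le n}\mathbb E[\mathcal E(\theta_k)]\ge\sum_i\big(\lambda_i\theta_i^{*2}\,b(\lambda_i)+V(\lambda_i)\big). \tag{18}$$

Let $R^*$ be the supremum of the left-hand side over $\mathcal L$, and let $\pi,\nu$ be as in Proposition 2. One-dimensional problems with $\theta^{*2}=\lambda^{s-1}$ show that $R^*\ge\lambda^sb(\lambda)$ for all $\lambda\in(0,1]$. Thus $R^*\ge\int\lambda^sb\,\mathrm d\pi$.

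By (6), $\nu([\tau,1])\le\frac12\tau^{-1/\alpha}$. Let $|\nu|$ be the total mass of $\nu$, and for $0<t\le|\nu|$ put $q(t)=\max\{\lambda:\nu([\lambda,1])\ge t\}$. The map $q$ sends Lebesgue measure to $\nu$, and $q(t)\le\min(1,(2t)^{-\alpha})$. For $u\in(0,1)$, the finite sequence $\lambda_i=q(u+i-1)$, indexed by those $i\ge1$ with $u+i-1\le|\nu|$, therefore satisfies $\lambda_i\le i^{-\alpha}$. By (18) with $\theta^*=0$, we have $R^*\ge\sum_iV(q(u+i-1))$. Integrating over $u$ gives $R^*\ge\int V\,\mathrm d\nu$.

So $2R^*\ge\mathcal R(K)$, and Proposition 2 concludes. ∎

### B.5 Proof of Theorem 4

Keep the notation $R^*$. For SGD,

$$(S_\lambda\mathbf 1)_k=\prod_{j<k}(1-\eta_j\lambda),\qquad(T_\lambda)_{kl}=\lambda\eta_l\prod_{l<j<k}(1-\eta_j\lambda)\quad(l<k).$$

We first show that a small regret forces the step-sizes to have a small sum. Let $v_1=1$ and $v_{k+1}=(1-\eta_k)^2v_k+\eta_k^2$. By (18) in dimension one with $\lambda=\theta^*=1$,

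$$1\le\sum_{k\le n}v_k=b(1)+V(1)\le R^* .$$

Put $z_k=\eta_k-v_k/(1+v_k)$. Completing the square gives $v_{k+1}=v_k/(1+v_k)+(1+v_k)z_k^2$. In particular, $v_{k+1}\ge z_k^2$ and $v_{k+1}\ge(v_k+z_k^2)/(1+v_k)>0$. Using $x/(1+x)\le\log(1+x)\le x$ and then the arithmetic-geometric mean inequality,

$$\log\frac{v_{k+1}}{v_k}\ge\frac{z_k^2}{v_k+z_k^2}-v_k\ge2|z_k|-2v_k-v_{k+1}.$$

Since $|\eta_k|\le|z_k|+v_k$, summation gives

$$2\sum_{k<n}|\eta_k|\le\log v_n+5R^*\le6R^* .$$

Now take $\lambda=1/(6R^*)$. Every product of factors $1-\eta_j\lambda$ with distinct indices $j<n$ is at least $1-\lambda\sum_{k<n}|\eta_k|\ge1/2$. Therefore $R^*\ge\lambda^sb(\lambda)\ge n\lambda^s/4$, which gives $R^*\ge c\,n^{1/(s+1)}$.

If all step-sizes vanish, then $R^*\ge b(1)=n$ and we are done. Otherwise, let $l$ be the first index with $\eta_l\ne0$, and let $n\ge2l$. Column $l$ of $T_\lambda$ gives $V(\lambda)\ge n\lambda^2\eta_l^2/8$. Apply (18) to the problem with $\theta^*=0$ and $\lfloor\lambda^{-1/\alpha}\rfloor$ eigenvalues equal to $\lambda$. This yields $R^*\ge n\eta_l^2\lambda^{s_0}/16$, so $R^*\ge c\,n^{1/(s_0+1)}$, with $c$ depending on $\eta_l$.

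The two bounds prove the first statement. If $\sup_{\mathcal L}\mathbb E[\mathcal E(\theta_n)]$ were $o(n^{-s'/(s'+1)})$, summing would give $R^*=o(n^{1/(s'+1)})$, a contradiction. ∎
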